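\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sg}{\mathsf{s}}
\newcommand{\Th}{\Theta}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\xc}{\xi^{\mathrm{cl}}}
\newcommand{\xa}{\xi^{\mathrm{am}}}
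\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{\bf Divergence of the Picard Iteration for Equilibrium Riccati Equations:
A Smooth Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Closed-loop equilibria of time-inconsistent stochastic linear-quadratic problems are obtained from an
equilibrium Riccati equation (ERE). For nonnegative weights that are monotone and continuously
differentiable in the initial time, with a uniformly positive control weight, Ma and Wang \cite{MW}
solved the ERE by a Picard iteration that is restarted on consecutive short time intervals.
For time-consistent problems the same iteration converges monotonically on the whole horizon.
We show that for the ERE the restarts cannot simply be omitted.
We construct $C^\infty$ time-dependent data with $24$ states and $3$ controls, satisfying all the
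assumptions of \cite{MW}, and a smooth initial feedback, such that the cost matrix of the $k$-th iterate
has norm at least $\exp(k^{1-o(1)})$. Only one diagonal entry of the control weight depends on the
initial time, and it can be taken arbitrarily close to a constant in any $C^p$ norm.
With $28$ states and a terminal weight that also depends on the initial time, the same growth occurs
from the zero initial feedback. Under the assumptions of \cite{MW}, the growth is never faster than
exponential, and truncating the iterates at the a priori bound restores convergence.

\section{Introduction}\label{sec:intro}

When the preferences of a controller change with time, optimal controls are replaced by equilibrium
strategies, and the algorithms of optimal control have to be re-examined. We do this for the stochastic
linear-quadratic (SLQ, for short) problem with state equation
\begin{equation}\label{state}
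dX(s)=[A(s)X(s)+B(s)u(s)]ds+[C(s)X(s)+D(s)u(s)]dW(s),\qquad X(t)=x,
\end{equation}
and cost functional
\begin{equation}\label{cost}
J(t,x;u)=\dbE_t\Big[\int_t^T\big(\ip{Q(t,s)X(s)}{X(s)}+\ip{R(t,s)u(s)}{u(s)}\big)ds
+\ip{G(t)X(T)}{X(T)}\Big].
\end{equation}
Here $W$ is a one-dimensional Brownian motion, $X$ and $u$ take values in $\dbR^n$ and $\dbR^m$, and all
matrices are deterministic. The dependence of the weights $Q,R,G$ on the initial time $t$ is the source
of time-inconsistency.

For a continuous feedback $\Th:[0,T]\to\dbR^{m\times n}$, put $A_\Th=A+B\Th$ and $C_\Th=C+D\Th$.
Its cost matrix $P=P^\Th$ solves the linear equations
\begin{equation}\label{lyap}
\left\{\begin{aligned}
&\partial_sP(t,s)+P(t,s)A_\Th(s)+A_\Th(s)^\top P(t,s)+C_\Th(s)^\top P(t,s)C_\Th(s)\\
&\qquad+Q(t,s)+\Th(s)^\top R(t,s)\Th(s)=0,\qquad 0\le t\le s\le T,\\
&P(t,T)=G(t).
\end{aligned}\right.
\end{equation}
Define
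\begin{equation}\label{Gamma}
\Gamma[\Th](s)=-\big[R(s,s)+D(s)^\top P^\Th(s,s)D(s)\big]^{-1}
\big[B(s)^\top P^\Th(s,s)+D(s)^\top P^\Th(s,s)C(s)\big].
\end{equation}
The \emph{equilibrium Riccati equation} (ERE, for short) of Yong \cite{Yong} is \eqref{lyap} together with
$\Th=\Gamma[\Th]$. Its solution yields a closed-loop equilibrium strategy. The obvious way to compute it is
the Picard iteration, or policy iteration,
\begin{equation}\label{picard}
\Th_{k+1}=\Gamma[\Th_k],\qquad P_k=P^{\Th_k},\qquad k\ge0.
\end{equation}
Two facts about \eqref{picard} are known.

\medskip
$\bullet$ If the weights do not depend on $t$, then \eqref{picard} is the Newton iteration of Kleinman
\cite{Kleinman} and Wonham \cite{Wonham}. Under the standard positivity conditions,
$P_0\ge P_1\ge\cdots\ge0$, and the iteration converges on all of $[0,T]$; see \cite[Chapter 6]{YZ}.

\medskip
$\bullet$ Under the positivity, monotonicity and regularity conditions (H1)--(H4) recalled in
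Section \ref{sec:pre}, Ma and Wang \cite{MW} proved an a priori estimate for the solution of the ERE.
With its help they run \eqref{picard} to convergence on a short interval $[T-h,T]$, restart it on
$[T-2h,T]$, and so on.

\medskip
The estimate in \cite{MW} concerns the solution and says nothing about the iterates. Their monotonicity is
lost, but $\Gamma$ is of Volterra type, and every \emph{bounded} orbit converges
(Proposition \ref{prop:trunc}). This leads to the following question:
\emph{Can the result of {\rm\cite{MW}} be improved to the convergence of \eqref{picard} on the whole
horizon, at least for smooth data and weak time-inconsistency?}

The answer is negative. In Theorem \ref{thm:main} we take $n=24$, $m=3$, $Q=0$, $G=0$ and
$R(t,s)=\diag(1,1,\varrho(t))$, where $\varrho$ is smooth, nondecreasing and as close to $1$ as we wish in
any $C^p$ norm. The solution of the ERE is then $P=0$. Nevertheless, for suitable $C^\infty$ functions
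$A,B,C,D$ and $\Th_0$, we have $|P_k(0,0)|\ge\exp(k^{1-o(1)})$. In Theorem \ref{thm:zero}, with $n=28$ and a
smooth nondecreasing $G$, the same growth occurs from $\Th_0=0$, which for these data is the initial
feedback prescribed in \cite{MW}. The exponent $1-o(1)$ cannot be raised above $1$, since under (H1)--(H4) the iterates
grow at most exponentially (Proposition \ref{prop:upper}).

The construction has four ingredients.

\medskip
(i) We read the time axis backwards, as a program that acts on the entire sequence $(P_k)_{k\ge0}$.
A control that enters only the diffusion delays a diagonal entry of this sequence by one index $k$
(Lemma \ref{lem:gate}). This allows us to prescribe exactly the cost that a planar subsystem faces at each
iteration in a long range.

\medskip
(ii) If the effective control weight falls sharply from one iteration to the next, the Newton step
overshoots. A feedback that holds the state near a point is replaced by one that holds it near a mirror
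image of that point, at almost the same cost. A large cost can thus survive many iterations
(Proposition \ref{prop:cycle}).

\medskip
(iii) We use two copies of this device. In the \emph{clock}, the reflections move the cost back and forth
between two control channels. An earlier self weighs these channels slightly differently and sees a small
oscillation in $k$. In the \emph{amplifier}, reflections taken in this oscillating metric resonate, and the
cost grows geometrically.

\medskip
(iv) A larger cost lets the clock run longer, so a smaller change of $\varrho$ suffices in the next stage.
Infinitely many stages fit into a finite interval, and the data remain smooth (Section \ref{sec:main}).

\medskip
Section \ref{sec:pre} states the assumptions and introduces the elementary operations.
Section \ref{sec:cycle} constructs the basic cycle. Section \ref{sec:div} contains the two divergence theorems.
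Section \ref{sec:trunc} gives the upper bound and treats the truncated iteration.
A change-of-time argument is deferred to the Appendix.

\subsection{Literature review on related iterations}

The ERE was first solved by Yong \cite{Yong} through multi-person differential games; see Dou and L\"u
\cite{DL} for evolution equations and Cai et al.\ \cite{Cai} for the deterministic problem.
The Picard approach of \cite{MW} was extended to forward-backward systems by L\"u, Ma and Wang \cite{LMW1}.

Recent work gives convergence on an arbitrary finite horizon in other time-inconsistent models.
Huang, Yu and Zhang \cite{HYZ} proved that policy iteration converges exponentially fast for
entropy-regularized problems with nondegenerate, uncontrolled diffusion, and they left controlled diffusion
open. L\"u, Ma and Wang \cite{LMW2} obtained factorial convergence of a different iteration, which solves a
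full HJB equation at each step, for bounded data and uniformly elliptic controlled diffusion.
Our system is unregularized, has unbounded controls and has degenerate controlled diffusion, so it lies
outside both settings. The closest negative result we know is that of Cao and Wang
\cite[Proposition 5.1]{CW}, where policy iteration fails to converge for a time-homogeneous, entropy-regularized
Markov decision process with weak discounting. In our finite-horizon problem the Volterra structure rules
out bounded oscillation, so a counterexample has to drive the iterates to infinity. We know of no earlier
such example under (H1)--(H4).

Two general ideas are borrowed. Steering policy iteration by gadgets, gates and clocks goes back to the
lower bounds for finite games and Markov decision processes of Friedmann \cite{Friedmann}, Fearnley
\cite{Fearnley}, and Fearnley and Savani \cite{FS}. Accumulating resonances on shrinking intervals, with
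coefficients that stay smooth at the limit point, is familiar from hyperbolic equations; see Colombini and
Spagnolo \cite{CS}. We use no result from these papers.

\section{Preliminary}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and we identify a symmetric matrix
with its quadratic form. The assumptions of \cite{MW} are the following.

\medskip
\noindent\textbf{(H1)} $A,B,C,D,Q,R,G$ are continuous, and $Q,R,G$ are symmetric.

\smallskip
\noindent\textbf{(H2)} $Q(t,s)\ge0$, $G(t)\ge0$ and $R(t,s)\ge\delta I$ for $t\le s$, where $\delta>0$.

\smallskip
\noindent\textbf{(H3)} $Q(t,s)$, $R(t,s)$ and $G(t)$ are nondecreasing in $t\in[0,s]$, and are bounded above by positive
definite matrices $\widehat Q$, $\widehat R$ and $\widehat G$.

\smallskip
\noindent\textbf{(H4)} $G'$, $\partial_tQ$ and $\partial_tR$ exist and are continuous for $0\le t\le s\le T$.

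\medskip
Until the end of Section \ref{sec:main} we take $T=1$, $m=3$ and
\begin{equation}\label{weights}
Q=0,\qquad G=0,\qquad R(t,s)=R_{\varrho(t)},\qquad R_r:=\diag(1,1,r),
\end{equation}
with $\varrho:[0,1]\to[\frac12,1]$ smooth and nondecreasing. Then (H2)--(H4) hold.
Let $P_k(s;r')$ solve \eqref{lyap} with the feedback $\Th_k$ and the constant weight $R_{r'}$.
Then $P_k(t,s)=P_k(s;\varrho(t))$. Since \eqref{lyap} is linear in the weights and preserves positivity,
\begin{equation}\label{revalue}
0\le\frac{r'}{r}P_k(s;r)\le P_k(s;r')\le P_k(s;r),\qquad \tfrac12\le r'\le r\le1.
\end{equation}
We call the index $k$ the \emph{level}. The coefficients will be built backwards in time from pieces of the
following kind.

\begin{definition}
A \emph{slot} consists of constant matrices $\sA,\sB,\sD$ and a smooth matrix function $\sC(\tau)$,
$\tau\in[0,1]$. It has \emph{size} $\ka$ if $|\sA|,|\sB|,|\sD|\le\ka$ and $|\sC^{(p)}|\le p!\,\ka$ for all $p\ge0$.
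At the \emph{current weight} $r$, the slot transforms a family $(P_k(r'))_{k\ge0,\,r'\in[1/2,1]}$ of nonnegative matrices
as follows. With this family as the value at $\tau=0$, solve successively in $k$
\begin{equation}\label{slot}
\left\{\begin{aligned}
&\dot P_k=P_k(\sA+\sB\Th_k)+(\sA+\sB\Th_k)^\top P_k+(\sC+\sD\Th_k)^\top P_k(\sC+\sD\Th_k)+\Th_k^\top R_{r'}\Th_k,\\
&\Th_0=0,\qquad
\Th_{k+1}=-(R_r+\sD^\top P_k\sD)^{-1}(\sB^\top P_k+\sD^\top P_k\sC)\big|_{r'=r},
\end{aligned}\right.
\end{equation}
where the dot is $d/d\tau$, and take the value at $\tau=1$.
\end{definition}

Unless another $r'$ is mentioned, $P_k$ means the value at the current weight.
We describe a slot by its drift $\sA X+\sB u$ and its diffusion $\sC X+\sD u$; unlisted components are zero.
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:slot}
Suppose that $\varrho=r$ and $\Th_0=0$ on $[s_0,s_1]\subset[0,1]$. For every slot one can choose
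$A,B,C,D$ on this interval, smooth and compactly supported in $(s_0,s_1)$, so that the slot transforms
$(P_k(s_1;r'))$ into $(P_k(s_0;r'))$. If the slot has size $\ka$, the $p$-th derivatives of $A,B,C,D$ are
bounded by $\cC_p\ka(s_1-s_0)^{-p-1}$, where $\cC_p$ depends only on $p$.
\end{lemma}

The state space $\dbR^{24}$ is the sum of two \emph{machines}, the clock and the amplifier. The coordinates
of each machine are grouped into \emph{registers}
\[
x\in\dbR^2,\quad \xi\in\dbR,\quad y\in\dbR^4,\quad z\in\dbR^2,\quad \sigma,\alpha_0,\alpha_1\in\dbR.
\]
We write $\xc$ and $\xa$ for the two registers $\xi$, and $[x]_k,[\xi]_k,\dots$ for the diagonal blocks of
$P_k$. All matrices $P_k$ will be block diagonal with respect to the registers, except that $x$ and $\xi$ of the
same machine may be coupled. Every slot below preserves this structure.

Let $\sg_k$ be the entry of $P_k$ belonging to a scalar register, called the \emph{signal}, and put
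$\sg_{-1}=0$. Let $c$ be a vector supported in another register. A \emph{copy} is the slot in which the
signal register has diffusion $\ip cX$. It adds $\sg_kcc^\top$ to $P_k$.
A \emph{gate} is the slot in which the signal register has diffusion $\ip cX-du_i$, with $d>0$.
There are three types, each with its \emph{carrier} $(\omega_k)$:
\begin{itemize}
\item[(a)] $i=1$, and $\omega_k=d^{-2}$;
\item[(b)] $i=3$, and $\omega_k=rd^{-2}$;
\item[(c)] the signal and $c$ belong to the amplifier, $i=1$, the register $\xc$ has diffusion $d'u_1$
with $0<d'\le d$, and $\omega_k=d^{-2}(1+d'^2[\xc]_k)$.
\end{itemize}

\begin{lemma}\label{lem:gate}
A gate adds $g_kcc^\top$ to $P_k$, where
\begin{equation}\label{gate}
g_k=(1-\vartheta_k)^2\sg_k+\vartheta_k^2\omega_k,\qquad \vartheta_0=0,\qquad
\vartheta_{k}=\frac{\sg_{k-1}}{\sg_{k-1}+\omega_{k-1}}\quad(k\ge1).
\end{equation}
At another weight $r'$ the same formula holds with the same $\vartheta_k$, and with $\sg_k,\omega_k$ evaluated at $r'$.
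Moreover, $g_k=0$ if $\sg_{k-1}=\sg_k=0$, and always $g_k\le\sg_k+\sg_{k-1}+[\xc]_k$.
For type {\rm(a)}, with $\omega_k\equiv\omega$, we have $g_k\le\sg_k+\omega$, and $g_k\ge\omega/4$ whenever
$\max(\sg_{k-1},\sg_k)\ge\omega$.
\end{lemma}

\begin{proof}
Since $\sA=0$ and $\sB=0$, the control $u=\Th_{k+1}X$ vanishes in the unused channels and minimizes
$\sg_k(\ip cX-du_i)^2+\omega_k(du_i)^2$. Hence $du_i=\vartheta_{k+1}\ip cX$. The form $\dot P_k$ is the same
expression evaluated at $u=\Th_kX$, that is, $g_kcc^\top$. In particular $\sg_k$ and $\omega_k$ do not change
during the slot, and \eqref{gate} follows. The upper bounds use $\vartheta_k\le1$ and
$\vartheta_kd^{-2}\le\sg_{k-1}$ for types (a) and (c), and $\vartheta_k\omega_k\le \sg_{k-1}$ for type (b).
For the lower bound, $\sg_{k-1}\ge\omega$ gives $\vartheta_k\ge\frac12$, and $\sg_k\ge\omega$ gives
$g_k\ge\omega[(1-\vartheta_k)^2+\vartheta_k^2]\ge\omega/2$.
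\end{proof}

\section{The basic cycle}\label{sec:cycle}

The construction proceeds in stages $j=j_0,j_0+1,\dots$, with $j_0$ sufficiently large. Stage $j$ uses
\begin{equation}\label{param}
\begin{gathered}
\ka_j=e^{-j^2},\qquad \rho_j=\exp(-e^{-\sqrt j}),\qquad N_j=4\lceil j^3e^{\sqrt j}\rceil+1,\\
\la_j=e^{N_j^2},\qquad L_j=\lceil1.001^j\rceil,\qquad M_j=\exp\Big(\sum_{i=1}^{j-1}i^3L_i\Big).
\end{gathered}
\end{equation}
We omit the index $j$ within a stage. In Sections \ref{sec:cycle} and \ref{sec:div}, $\cC$ and the constants implied by
$O(\cdot)$ and $\asymp$ are absolute, and $o(1)$ refers to $j\to\infty$.
Since $\log M\sim1000j^3L$, we have
\begin{equation}\label{scales}
M_{j+1}=M^{1.001+o(1)},\qquad \la^N\ka^{-L}=M^{o(1)},\qquad LN\ka^{1/2}=o(1),\qquad \cC^N/\la=o(\ka).
\end{equation}
These relations are used without further mention. Put
\[
K_{j_0}=1,\qquad K_{j+1}=K_j+L_j(N_j+1),\qquad \mu_0=M_{j_0},\qquad \mu_k=M_j\quad(K_j\le k<K_{j+1}).
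\]
If $r$ is the current weight, a superscript $-$ denotes a value at $r'=\rho r$.

\begin{definition}
Let $K_j\le K<K_{j+1}-N$. A machine is \emph{ready at level $K$} if the following hold.
\begin{itemize}
\item[(R1)] Each $[z]_k$ is a multiple of the identity, for every $r'$. For $k\ge K$, the part of $P_k$
belonging to the machine vanishes outside $[x]_k$, and $[x]_k$ is independent of $r'$ and nonincreasing in $k$.
\item[(R2)] $|[x]_K|\le M^{0.42}$; $[\xi]_k\ge\mu_k^{0.99}$ for $k<K$; and $|P_k|\le\frac12\mu_k^{1.01}$ for all $k$.
\item[(R3)] The \emph{amplitude} $\cA:=[\xi]_{K-1}$ lies in $[M^{0.998},M^{1.003}]$.
\end{itemize}
\end{definition}

A cycle extends the sequence $[\xi]_k$ over the levels $K,\dots,K+N$. Its data are a coordinate vector
$\zeta_1\in\{e_1,e_2\}\subset\dbR^2$, numbers $h_1,\dots,h_N\in[\frac12,1]$ with $h_{2i-1}=h_{2i}$, numbers
$\phi\in[\ka,\ka^{1/2}]$ and $\nu\in[1,\ka^{-7}]$, and a carrier of type (b) or (c), with $d\le\ka$, such that
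\begin{equation}\label{carrier}
\omega_{K-1}\le M^{0.53},\qquad 1\le\frac{\omega_K}{\sqrt M}\le\nu,\qquad
\Big|\frac{\omega_{K+l}}{h_l\sqrt M}-1\Big|\le\phi\quad(1\le l\le N).
\end{equation}
Set
\begin{equation}\label{zeta}
H_l=\begin{pmatrix}1&0\\0&h_l\end{pmatrix},\qquad
S_l=\begin{pmatrix}0&h_l^{1/2}\\ h_l^{-1/2}&0\end{pmatrix},\qquad
\zeta_{l+1}=\begin{cases}-\zeta_l,& l\text{ odd},\\ S_l\zeta_l,& l\text{ even}.\end{cases}
\end{equation}
Then $S_l^2=I$ and $H_lS_l$ is symmetric, so $S_l$ is a reflection for the metric $H_l$.

\begin{proposition}\label{prop:cycle}
Let a machine be ready at level $K$, and let data as above be given. There is a sequence of $O(N)$ slots of size
$O(\ka)$, which leaves the other machine unchanged and has the following effect.
\begin{itemize}
\item[\rm(i)] Condition {\rm(R1)} holds with $K+N+1$ in place of $K$. The new $|[x]_{K+N+1}|$ exceeds the old
$|[x]_K|$ by at most $M^{0.41}$.
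\item[\rm(ii)] $[\xi]_K=\ka^4\cA/4$. For a number $\cB\asymp\ka^6\cA/\nu$,
\[
[\xi]_{K+l}=\cB\ip{H_l\zeta_l}{\zeta_l}(1+O(N\phi)),\qquad 1\le l\le N.
\]
\item[\rm(iii)] If the carrier has type {\rm(b)} and all $h_l=1$, then
\[
[\xi]^-_{K+l}=\cB\ip{\diag(1,\rho)\zeta_l}{\zeta_l}(1+O(N\phi)),\qquad 1\le l\le N.
\]
\item[\rm(iv)] $[\sigma]_k=0$ for $k>K$, and $[\sigma]_k$ grows by at most $\ka^2([\xi]_k^{\rm old}+\cA)$ for $k\le K$.
For $k<K$,
\begin{equation}\label{old}
[\xi]_k^{\rm new}=[\xi]_k^{\rm old}+\ka^2[\sigma]_k^{\rm new}+O(M^{-0.3}\mu_k^{1.01}),
\end{equation}
and \eqref{old} also holds at every weight $r'\le r$.
\item[\rm(v)] $|P_k|$ grows by at most $\cC N\ka\mu_k^{1.01}$, plus $M^{1.004}$ if $K\le k\le K+N$.
\end{itemize}
\end{proposition}

\begin{proof}
All slots but the last are copies or gates with $|c|,d\le\ka$. By Lemma \ref{lem:gate}, each adds at most
$3\ka^2\mu_k^{1.01}$ to $|P_k|$ as long as $|P_k|\le\mu_k^{1.01}$ for all $k$. There are $O(N)$ of them, so
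this bound holds up to the last slot.

\medskip
\textbf{Step 1. Auxiliary signals.}
Copy $\xi$ into each of the two coordinates of $z$, with $|c|=\ka$. Then $[z]_k=z_kI$, where
\begin{equation}\label{z}
z_k\ge\ka^2\mu_k^{0.99}\quad(k<K),\qquad z_k=0\quad(k\ge K).
\end{equation}
Next apply a gate of type (a) from $\xi$ into $\sigma$, with $\omega=\cA$ and $|c|=\ka$. Here $\vartheta_K=\frac12$, so
\begin{equation}\label{sigma}
[\sigma]_K=\ka^2\cA/4,\qquad[\sigma]_k=0\quad(k>K).
\end{equation}
This gives the statements on $\sigma$ in (iv).

Put $\sg^{(0)}=[\xi]$. For $i=0,\dots,N-1$, apply a gate of type (a) with signal $\sg^{(i)}$, with
$\omega=(\ka^2/4)^iM^{0.99}$ and $|c|=\ka$, into the register $\alpha_{i\bmod2}$. Let $\sg^{(i+1)}$ be the new
content of that register. By Lemma \ref{lem:gate}, (R1), (R3) and induction,
\begin{equation}\label{chain}
\sg^{(i)}_k\ge(\ka^2/4)^iM^{0.99}\ge M^{0.98}\quad(K-1\le k<K+i),\qquad \sg^{(i)}_k=0\quad(k\ge K+i).
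\end{equation}

\medskip
\textbf{Step 2. Writing prescribed matrices.}
Let $\omega$ be either the given carrier or the constant carrier $\sqrt M$ of type (a). Let
$Z_0,\dots,Z_N$ be symmetric matrices on the register $x$, or on the register $y$, such that
\begin{equation}\label{write}
|Z_0|\le M^{0.47},\qquad 0\le\frac{Z_{l+1}}{\omega_{K+l+1}}\le(1-\ka)\frac{Z_l}{\omega_{K+l}}\quad(0\le l<N).
\end{equation}
We claim that $O(N)$ gates can add \emph{exactly} $Z_l$ at level $K+l$, for $0\le l\le N$, and nothing at higher levels.

Consider a gate with signal $\sg^{(i)}$ and carrier $\omega$. For $l>i$ it has $g_{K+l}=0$. For $0\le l\le i$,
\eqref{carrier} and \eqref{chain} give $1-\vartheta_{K+l}\le M^{-0.45}$. Also $\sg^{(i)}_{K+l}\le M^{1.01}$ and
$\omega_{K+l}\ge\sqrt M/3$. Hence
\[
g_{K+l}=\omega_{K+l}(1+\epsilon_{il}),\qquad|\epsilon_{il}|\le M^{-0.3}.
\]
Define $\Xi_N,\dots,\Xi_0$ by the triangular system
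$\sum_{i\ge l}(1+\epsilon_{il})\Xi_i=Z_l/\omega_{K+l}$. Clearly $\Xi_N\ge0$. If $\Xi_i\ge0$ for all $i>l$, then
\[
\sum_{i>l}(1+\epsilon_{il})\Xi_i\le(1+3M^{-0.3})\frac{Z_{l+1}}{\omega_{K+l+1}}\le\frac{Z_l}{\omega_{K+l}},
\]
so $\Xi_l\ge0$. The equation for $l=0$ gives $|\Xi_i|\le2M^{-0.03}\le\ka^2$. Write $\Xi_i$ as a sum of at most four
matrices $cc^\top$, and insert the corresponding gates as soon as $\sg^{(i)}$ is available.
They affect neither the signals nor the carrier. This proves the claim.

For types (a) and (b), the same estimate gives $g^-_{K+l}=\omega^-_{K+l}(1+O(M^{-0.3}))$ for $l\le i$. Thus, at the weight
$\rho r$, the value of the written form on any vector is multiplied by
\begin{equation}\label{types}
1+O(M^{-0.3})\quad\text{for type (a)},\qquad \rho+O(M^{-0.3})\quad\text{for type (b)}.
\end{equation}

\medskip
\textbf{Step 3. Choice of the costs.}
Put $U=M^{0.45}$, $b=M^{-0.2}$, $\beta=1-4\phi$, and
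\[
q_0=3\nu UI,\qquad q_l=U\beta^lH_l\quad(1\le l\le N).
\]
The intended feedback gains are $\theta_0=\ka I$, $\theta_{N+1}=\theta_N$, and, for $1\le l\le N$,
\[
\theta_l=\begin{cases}\la^lI,&l\text{ odd},\\ \la^l\big(\la I+(\la-1)S_l\big),&l\text{ even}.\end{cases}
\]
For $0\le l\le N$ define
\begin{equation}\label{Ra}
\cR_l=q_l\theta_l^{-1}(2\theta_{l+1}-\theta_l)^{-1},\qquad a_l=\cR_l\theta_{l+1}.
\end{equation}
For $l\ge1$, both $\theta_l$ and $\theta_{l+1}$ are polynomials in $S_l$, because $h_{2i-1}=h_{2i}$ and $N$ is odd.
For $l=0$ all the matrices are scalar. Hence $\cR_l$, $a_l$, $\cR_l\theta_l$ and $a_l\theta_l$ are symmetric, and
\begin{equation}\label{stationary}
a_l\theta_l+\theta_l^\top a_l=q_l+\theta_l^\top\cR_l\theta_l.
\end{equation}
For even $l\in[2,N]$, the eigenvalues of $\theta_l$ are $\la^l$ and $(2\la-1)\la^l$, and those of
$2\theta_{l+1}-\theta_l$ are the same in reverse order. The spectral projections of $S_l$ have norm $O(1)$.
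Therefore, in the sense of forms,
\begin{gather*}
a_0\asymp\frac{\nu U}{\ka}I,\qquad a_l\asymp U\la^{-l}I\quad(l\ge1),\qquad
\cR_0\asymp\frac{\nu U}{\ka\la}I,\qquad \cR_N\asymp U\la^{-2N}I,\\
\cR_l\asymp U\la^{-2l-1}I\quad(l\ge2\text{ even}),\qquad
\cC^{-1}U\la^{-2l-2}I\le\cR_l\le\cC U\la^{-2l-1}I\quad(l<N\text{ odd}).
\end{gather*}
In particular $a_{l+1}\le a_l/3$ and $\cR_{l+1}\le\cR_l/3$, and all eigenvalues of $a_l,\cR_l,q_l$ lie in
$[M^{0.44},M^{0.46}]$.

Define forms in $(x,v)\in\dbR^4$ by $Y_0''=\nu Ux_2^2$, $Y_l''=U\beta^l(h_l-\la^{-1})x_2^2$ for $l\ge1$, and
\[
Y_l'=\ip{q_lx}x+\ip{\cR_lv}v-Y_l''-b^{-2}|v+\ka x|^2-\mathbf 1_{\{l=0\}}\,\nu U\ip{\zeta_1}x^2.
\]
The form $Y'_l+b^{-2}|v+\ka x|^2$ equals $U\beta^l(x_1^2+\la^{-1}x_2^2)+\ip{\cR_lv}v$ for $l\ge1$, and is at least
$U|x|^2+\ip{\cR_0v}v$ for $l=0$. As $b^{-2}=M^{0.4}$, we get $0\le Y'_{l+1}\le\beta Y'_l$.
By \eqref{carrier}, the ratio of consecutive terms of $Y_l''/\omega_{K+l}$ is at most
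\[
\frac{\beta(1+\phi)}{(1-\phi)(1-2/\la)}\le1-\phi .
\]
So Step 2 lets us write into $y$ the forms $\ka^{-2}Y'_l$ with the constant carrier, and the forms $\ka^{-2}Y_l''$ with the
given carrier. Finally, write $a_l-[x]_{K+l}$ into $x$ with the constant carrier. Here \eqref{write} holds
because $|[x]_{K+l}|\le M^{0.42}$. The $(x,\xi)$ block of $P_{K+l}$ is now exactly $\diag(a_l,0)$.

\medskip
\textbf{Step 4. The last slot, and the levels below $K$.}
Write $u=(u_1,u_2)$ and $X=(x,\xi)$; the third channel is not used. Define $\Lambda\ge1$ by
$\nu U\Lambda^2=\ka^4\cA/4$. In the last slot, $x$ has drift
\[
v=-\ka x+bu,
\]
and the registers $y$, $\sigma$, $z$ have the diffusions
\[
\ka(x,v),\qquad \ka\big(\xi-\ip{\zeta_1}x/\Lambda\big),\qquad \ka\big(u+F(\tau)X\big).
\]
The $2\times3$ matrix $F$ is chosen below. Only the $(x,\xi)$ block $V_k(\tau)$ of $P_k$ changes.
System \eqref{slot} becomes policy iteration for the deterministic system with velocity $(v,0)$ and the
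level-dependent running cost
\begin{equation}\label{running}
\ell_k=|u|^2+\ka^2\ip{[y]_k(x,v)}{(x,v)}+\ka^2[\sigma]_k\big(\xi-\ip{\zeta_1}x/\Lambda\big)^2+\ka^2z_k|u+FX|^2 .
\end{equation}
Explicitly, the form $\dot V_k$ is $\ip{\nabla_xV_k}v+\ell_k$ evaluated at $u=\Th_kX$, and $u=\Th_{k+1}X$ minimizes this expression.
Thus
\[
\Th_{k+1}=-\Sigma_k^{-1}(E_k+\ka^2z_kF),
\]
where $\Sigma_k\ge(1+\ka^2z_k)I$ is constant, and $E_k$ is the sum of $b(I_2,0)V_k$ and a constant matrix of norm
$O(b|[y]_k|)$. We choose
\begin{equation}\label{F}
F=-E_{K-1}/(\ka^2z_{K-1}),\qquad\text{so that}\qquad\Th_K\equiv0.
\end{equation}

With \eqref{F}, the equations for $V_0,\dots,V_{K-1}$ form an autonomous polynomial system. On the set of
complex matrices with $|V_k|\le2\mu_k^{1.01}$ for all $k<K$, \eqref{z} gives
\[
\frac{|E_k|}{\ka^2z_k}\le\cC b\ka^{-4}\mu_k^{0.02}\le M^{-0.17}.
\]
Hence $|F|,|\Th_k|\le2M^{-0.17}$ and $|\dot V_k|\le\cC\ka\mu_k^{1.01}$ on this set. Since $|V_k(0)|\le\mu_k^{1.01}$, the
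solution stays in the set and is holomorphic for $|\tau|<2$. It is real for real $\tau$. So $F$ is well defined,
and by Cauchy's estimates the slot has size $O(\ka)$.

For $k<K$, the block $V_k$ changes by $O(\ka\mu_k^{1.01})$. At $X=(0,1)$ we have $|u|,|v|,|FX|=O(M^{-0.17})$ and
$v=bu$. So the $\xi\xi$ entry of $\dot V_k$ is $\ka^2[\sigma]_k+O(M^{-0.34}\mu_k^{1.01})$. By \eqref{revalue} the
same computation applies at every $r'\le r$. This proves \eqref{old}.

\medskip
\textbf{Step 5. The levels $K,\dots,K+N$.}
By \eqref{z}, \eqref{sigma}, Step 3 and the identity $u=(v+\ka x)/b$,
\[
\ell_{K+l}=\ip{q_lx}x+\ip{\cR_lv}v+\mathbf 1_{\{l=0\}}\,\nu U\big(\Lambda^2\xi^2-2\Lambda\xi\ip{\zeta_1}x\big).
\]
We claim that the feedback and the cost at level $K+l$ have the form
\begin{equation}\label{ansatz}
v=-\theta_l(x-\xi\gamma_l(\tau)),\qquad
V_{K+l}=\ip{a_lx}x-2\xi\ip{a_l\gamma_{l+1}(\tau)}x+w_l(\tau)\xi^2,
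\end{equation}
with $\gamma_{l+1}(0)=0$ and $w_l(0)=0$. By \eqref{F}, the first formula holds for $l=0$ with $\gamma_0=0$.
If it holds for $l$, then \eqref{stationary} shows that the $xx$ block stays equal to $a_l$. The second formula then
defines $\gamma_{l+1}$ and $w_l$. Minimizing over $v$ gives
$v=-\cR_l^{-1}a_l(x-\xi\gamma_{l+1})$, which is the first formula for $l+1$. This proves the claim.

We compare the remaining coefficients. For $l=0$ we get
$a_0(\dot\gamma_1+\ka\gamma_1)=\nu U\Lambda\zeta_1$ and $\dot w_0=\nu U\Lambda^2$. Therefore $w_0(1)=\ka^4\cA/4$ and
\[
\gamma_1=f\zeta_1,\qquad f(\tau)=\frac{2\la-\ka}{3\la}\,\Lambda(1-e^{-\ka\tau}),\qquad \dot f\asymp\ka\Lambda .
\]
For $l\ge1$ we get
\[
a_l\dot\gamma_{l+1}=-a_l\theta_l\gamma_{l+1}+(\cR_l\theta_l-a_l)\theta_l\gamma_l,\qquad
\dot w_l=\ip{\cR_l\theta_l\gamma_l}{\theta_l\gamma_l-2\theta_{l+1}\gamma_{l+1}}.
\]
With $\Pi_l=\theta_l\theta_{l+1}^{-1}-I$ and \eqref{Ra}, these equations read
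\begin{equation}\label{filter}
\dot\gamma_{l+1}=\theta_l(\Pi_l\gamma_l-\gamma_{l+1}),\qquad
\dot w_l=\ip{q_l\gamma_l}{\gamma_l}+2\ip{a_l\gamma_l}{\dot\gamma_{l+1}}.
\end{equation}
The gains were chosen so that
\begin{equation}\label{mult}
\Pi_l=-I+O(\la^{-1})\quad(l<N\text{ odd}),\qquad \Pi_l=(1-\la^{-1})S_l\quad(l\text{ even}),\qquad \Pi_N=0.
\end{equation}

For $l\ge1$, the spectral decomposition of $\theta_l$ gives
\[
|\theta_l^{-1}|\le\cC/\la,\qquad |e^{-\tau\theta_l}|\le\cC e^{-\la\tau},\qquad
\int_0^\infty|\theta_le^{-\tau\theta_l}|d\tau\le\cC.
\]
Since $\dot\gamma_{l+1}(0)=0$, differentiating \eqref{filter} yields
$\|\dot\gamma_{l+1}\|_\infty\le\cC\|\dot\gamma_l\|_\infty$. Hence
$\|\gamma_l\|_\infty\le\|\dot\gamma_l\|_\infty\le\cC^N\ka\Lambda$. From
$\gamma_{l+1}=\Pi_l\gamma_l-\theta_l^{-1}\dot\gamma_{l+1}$, \eqref{mult} and \eqref{zeta}, we obtain
\begin{equation}\label{gamma}
\gamma_l=f\zeta_l+O(\cC^N\ka\Lambda/\la),\qquad1\le l\le N.
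\end{equation}
Put $\cB=U\int_0^1f^2d\tau\asymp U\ka^2\Lambda^2\asymp\ka^6\cA/\nu$. Since $|a_l|\le\cC U/\la$ for $l\ge1$,
\eqref{filter} and \eqref{gamma} give
\[
w_l(1)=\cB\beta^l\ip{H_l\zeta_l}{\zeta_l}+O(\cC^N\cB/\la).
\]
As $\cC^{-N}\le|\zeta_l|\le\cC^N$ and $\beta^l=1+O(N\phi)$, this proves (ii). It also gives
$|V_{K+l}(1)|\le|a_l|+w_l(1)\le M^{1.004}$.

For (iii), note that $w_l(1)$ is the cost of the trajectory
\[
\frac{dx}{dt}=-\theta_l\big(x-\gamma_l(1-t)\big),\qquad x(0)=0,\qquad t\in[0,1],
\]
namely $\int_0^1(|u|^2+Y_l'+Y_l'')dt+\ip{a_lx(1)}{x(1)}$. This trajectory satisfies
$|x(t)-\gamma_l(1-t)|\le\cC\|\dot\gamma_l\|_\infty(e^{-\la t}+\la^{-1})$. So for $h_l=1$,
\[
\int_0^1Y_l''dt=\cB\beta^l\ip{\zeta_l}{e_2}^2+O(\cC^N\cB/\la).
\]
At the weight $\rho r$ the trajectory is the same. By \eqref{types} and (R1), this term is multiplied by
$\rho+O(M^{-0.3})$, and the remaining nonnegative terms by $1+O(M^{-0.3})$. This proves (iii).

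\medskip
\textbf{Step 6. The levels above $K+N$.}
Since $\Pi_N=0$, we have $\gamma_{N+1}\equiv0$. The feedback at level $K+N+1$ is therefore exactly $v=-\la^Nx$.
For $k>K+N$ we have $\ell_k=|u|^2$ and $V_k(0)=\diag([x]_k,0)$. By induction, neither $\Th_k$ nor $V_k$ involves $\xi$
at these levels, and $V_k$ does not depend on $r'$.

Completing the square shows that $V_k-V_{k+1}$ solves the Lyapunov equation of the feedback $\Th_{k+1}$ with the source
$(\Th_k-\Th_{k+1})^\top(\Th_k-\Th_{k+1})$. Its initial value is nonnegative by (R1). Hence $V_k\ge V_{k+1}$. Moreover,
\[
|V_{K+N+1}(1)|\le|V_{K+N+1}(0)|+\la^Nb^{-2}\le|V_{K+N+1}(0)|+M^{0.41}.
\]
All other registers vanish at these levels, by Steps 1 and 2. This proves (i).
Collecting the bounds on the three ranges of levels gives (v).
\end{proof}

\section{Divergence of the iteration \eqref{picard}}\label{sec:div}

\subsection{Nearly time-consistent weights}\label{sec:main}

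\begin{theorem}\label{thm:main}
Let $T=1$, $n=24$ and $m=3$. For every $\varepsilon>0$ and every integer $p\ge0$ there are $C^\infty$ functions
$A,B,C,D,\Th_0$ on $[0,1]$, and a nondecreasing $C^\infty$ function $\varrho:[0,1]\to[\frac12,1]$ with
$\|\varrho-1\|_{C^p}\le\varepsilon$, with the following property. For the weights \eqref{weights}, conditions
{\rm(H1)--(H4)} hold and the ERE has the solution $P=0$, but the iteration \eqref{picard} satisfies
\begin{equation}\label{growth}
\log|P_k(0,0)|\ge k\exp\big(-\cC\sqrt{\log k}\,\big)\qquad\text{for all large }k.
\end{equation}
In particular, $\|\Th_k\|_{L^2(0,1)}\to\infty$.
\end{theorem}

\begin{proof}
\textbf{Step 1. The construction.}
On $[1/j_0,1]$, let $\varrho=1$ and let $A,B,C,D$ vanish. Let $\Th_0$ be smooth and compactly supported in
$(1/j_0,1)$, with a single nonzero entry, which maps $\xa$ to $u_1$, and with $\int|\Th_0|^2ds=M_{j_0}$. At time
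$1/j_0$ we then have $[\xa]_0=M_{j_0}$, and all other entries of all $P_k$ vanish.

Stage $j$ occupies $[1/(j+1),1/j]$. In backward time it consists of four operations.
\begin{enumerate}
\item Copy $\xa$ into $\xc$, with $|c|=\ka$.
\item Run $L$ cycles on the clock, at the levels $K=K_j+i(N+1)$, $0\le i<L$. Use $\zeta_1=e_1$, $h_l=1$,
$\phi=\ka$, $\nu=1$, and the carrier $\omega_k=\sqrt M$ of type (b). Let $\cA_i,\cB_i$ be the numbers $\cA,\cB$ of cycle $i$.
\item On an interval where $A,B,C,D$ vanish, lower the weight from its current value $r$ to $\rho r$.
\item Run $L$ cycles on the amplifier, at the same levels. Use $\zeta_1=e_2$, $\phi=\ka^{1/2}$, $\nu=\ka^{-7}$,
\begin{equation}\label{h}
h_l=1\quad(l\equiv1,2\bmod4),\qquad h_l=\rho\quad(l\equiv3,0\bmod4),
\end{equation}
and, in cycle $i$, the carrier $\omega_k=M^{1/4}+\sqrt M\,[\xc]_k/\cB_i$ of type (c).
\end{enumerate}
For large $j_0$ we have $\prod_{j\ge j_0}\rho_j\ge\frac12$. By \eqref{revalue}, all the operations 3 together
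multiply a diagonal entry by a factor in $[\frac12,1]$.

In the clock, $\zeta_1,\dots,\zeta_5$ are $e_1,-e_1,-e_2,e_2,e_1$. So $\ip{\diag(1,\rho)\zeta_l}{\zeta_l}$ is the
sequence \eqref{h}. In the amplifier they are $e_2,-e_2,-e_1,e_1,\rho^{-1/2}e_2$, so that
\begin{equation}\label{gain}
\ip{H_l\zeta_l}{\zeta_l}=\rho^{-\lfloor(l-1)/4\rfloor}.
\end{equation}
In Steps 2 and 3 we verify the hypotheses of Proposition \ref{prop:cycle} for each cycle, assuming its conclusions
for all cycles run before.

\medskip
\textbf{Step 2. The machines are ready.}
Condition (R1) holds initially and is passed on by Proposition \ref{prop:cycle}(i). Operation 3 preserves it.
So does operation 1, because $[\xa]_k=0$ for $k\ge K_j$ at that moment.

By (ii) and \eqref{gain}, a cycle of the amplifier multiplies its amplitude by a factor
\[
\asymp\ka^{13}\rho^{-(N-1)/4}=\exp\big(j^3+O(j^2)\big).
\]
The amplitude before cycle $i$ of stage $j$ therefore has logarithm $\log M_j+ij^3+O(j^2L_j)$.
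So it lies between $M^{1-o(1)}$ and $M^{1.001+o(1)}$.
After operation 1, the amplitude of the clock is the sum of $\ka^2M^{1+o(1)}$ and the output of the previous stage,
which is at most $M_{j-1}^{1+o(1)}\le M$. Each cycle of the clock multiplies it by a factor $\asymp\ka^6$.
Thus $\cA_i,\cB_i=M^{1+o(1)}$ for all $i<L$. This proves (R3) for both machines.

We turn to (R2). By (i), $|[x]_K|\le\sum_{i\le j}L_iM_i^{0.41}\le M^{0.42}$. By (v), and counting the copies,
\[
|P_k|\le M_{j_0}+2\mu_k^{1.004}+\cC\mu_k^{1.01}\sum_{i\ge j_0}L_iN_i\ka_i\le\tfrac12\mu_k^{1.01}.
\]
Let $\mu_k=M_{j'}$. When $[\xi]_k$ first becomes nonzero, it is at least $\mu_k^{0.998}$. This follows from (ii) for
$k\ge1$, and directly for $k=0$. By \eqref{old}, all later cycles together decrease it by at most
$\cC\mu_k^{1.01}\sum_{i\ge j'}L_iM_i^{-0.3}\le\mu_k^{0.8}$. Taking the changes of weight into account, we have
\begin{equation}\label{lower}
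[\xi]_k\ge\mu_k^{0.99}
\end{equation}
after every later operation. This proves (R2).

\medskip
\textbf{Step 3. The carriers satisfy \eqref{carrier}.}
This is clear for the clock. Consider cycle $i$ of the amplifier, with first level $K$. We need the values $[\xc]_k$,
$K-1\le k\le K+N$, after operation 3. Operation 4 does not change them.

Let $K\le k\le K+N$, and let $\varsigma_k$ be the sum $[\xi]_k+[\sigma]_k$ in the clock. The clock cycles after
cycle $i$ have amplitude at most $2\cB_i$, and $M^{0.71}\le\ka^2\cB_i$. So, by (iv), each of them changes
$[\xi]_k$, $[\xi]_k^-$ and $[\sigma]_k$ by at most $\cC\ka^2(\varsigma_k+\cB_i)$. There are fewer than $L$ such cycles, and
$L\ka=o(1)$. Hence the total change is at most $\ka(\varsigma_k+\cB_i)$, with $\varsigma_k$ taken just after cycle $i$.

For $k=K+l$ with $l\ge1$ we have $\varsigma_k\le2\cB_i$. By (iii), after operation 3,
\[
[\xc]_{K+l}=\cB_ih_l(1+O(N\ka)),
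\]
with $h_l$ as in \eqref{h}. Since $N\ka+M^{-1/4}=o(\ka^{1/2})$, the last condition in \eqref{carrier} holds.

For $k=K$ we have $\varsigma_K\le2\ka^2\cA_i$, so $[\xc]_K\le\cA_i$. By (ii), \eqref{old} and \eqref{revalue},
$[\xc]_K\ge\ka^4\cA_i/10$. As $\cB_i\asymp\ka^6\cA_i$, we get $1\le\omega_K/\sqrt M\le\ka^{-7}$.
Finally, $[\xc]_{K-1}\le M^{1.01}$ gives $\omega_{K-1}\le M^{0.53}$. The carrier has $d=M^{-1/8}\le\ka$ and
$(d'/d)^2=\sqrt M/\cB_i\le1$, as required. Thus every cycle can be run.

\medskip
\textbf{Step 4. Smoothness.}
In stage $j$, use half of the interval for operation 3, where $\varrho$ is a rescaled copy of a fixed smooth
monotone step function. Divide the rest equally among the $O(L_jN_j)$ slots. Each receives length at least $2^{-j}$.
By Lemma \ref{lem:slot}, the derivatives of order $i\ge0$ of $A,B,C,D$ in stage $j$ are at most
$\cC_i2^{(i+1)j}e^{-j^2}$. Those of order $i\ge1$ of $\varrho$ are at most $\cC_ij^{2i}e^{-\sqrt j}$.
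Both bounds tend to zero as $j\to\infty$, so the data extend smoothly to $s=0$.
Since also $1-\varrho(0)\le\sum_{j\ge j_0}e^{-\sqrt j}$, we have $\|\varrho-1\|_{C^p}\le\varepsilon$ for large $j_0$.
Conditions (H1)--(H4) hold, and $P=0$, $\Th=0$ solve the ERE.

\medskip
\textbf{Step 5. Growth.}
The restriction of $\Th_k$ to $[s,1]$ depends only on the data on $[s,1]$. So on each $[1/j,1]$ the iteration
\eqref{picard} is the one computed above. Let $j\to\infty$ in \eqref{lower}. Using \eqref{revalue} and the continuity
of $P_k(0,\cdot)$, we obtain $|P_k(0,0)|\ge\frac12\mu_k^{0.99}$.

Let $K_j\le k<K_{j+1}$ with $j>j_0$. Then $\log|P_k(0,0)|\ge L_j$, and $L_{j-1}\le k\le\cC L_jN_j$.
Consequently $j\le\cC\log k$ and $N_j\le\exp(\cC\sqrt{\log k})$, which gives \eqref{growth}.
By Gronwall's inequality in \eqref{lyap}, $P^\Th(0,0)$ is bounded on $L^2$-bounded sets of feedbacks.
Hence $\|\Th_k\|_{L^2}\to\infty$.
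\end{proof}

\subsection{Zero initial feedback}\label{sec:zero}

In the proof of \cite[Theorem 4.1]{MW}, the iteration starts from a constant feedback determined by the data at
time $T$. This feedback is zero if $B(T)$ and $D(T)$ vanish. Such a start does not prevent divergence.

\begin{theorem}\label{thm:zero}
Let $T=1$, $n=28$ and $m=3$. There are $C^\infty$ data satisfying {\rm(H1)--(H4)}, with $Q=0$, $B(1)=0$ and $D(1)=0$,
such that the iteration \eqref{picard} started from $\Th_0=0$ satisfies \eqref{growth}.
\end{theorem}

\begin{proof}
Add two registers $\eta,\psi\in\dbR^2$. Keep $R$, and keep the coefficients of Theorem \ref{thm:main} on
$[0,1/j_0]$. Place two slots in disjoint closed subintervals of $(1/j_0,1)$. Let $G(t)$ be the form $3|\psi|^2$ on the
later interval, $(\psi_1+\psi_2)^2$ on the earlier one, and $0$ for $t\le1/j_0$. These forms are ordered, so $G$ can be
taken smooth and nondecreasing. The proof of Lemma \ref{lem:slot} applies without change when $G$ is constant on the slot.

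In the later slot, $\psi$ has diffusion $(\eta_1,\eta_2+u_1)$. The feedback is $0$ at level $0$, and
$u_1=-\frac34\eta_2$ at all higher levels. Evaluated with the terminal weight $(\psi_1+\psi_2)^2$, this gives
\[
[\eta]_0=(\eta_1+\eta_2)^2,\qquad[\eta]_k=(\eta_1+\tfrac14\eta_2)^2+\tfrac9{16}\eta_2^2\quad(k\ge1).
\]
In the earlier slot, $\eta$ has diffusion $(c\xa,u_1)$ and $\psi$ has diffusion $(c\xa,-\frac14u_1)$, where $c>0$.
The feedback at level $k+1$ minimizes
\[
\begin{cases}
u_1^2+(c\xa+u_1)^2+(c\xa-\frac14u_1)^2,&k=0,\\[2pt]
\frac{25}{16}u_1^2+(c\xa+\frac14u_1)^2+(c\xa-\frac14u_1)^2,&k\ge1.
\end{cases}
\]
It is therefore $u_1=-\frac4{11}c\xa$ at level $1$, and $0$ at every other level.

For $t\le1/j_0$ the terminal weight is zero, and only control costs count. Thus $[\xa]_1=(5c/11)^2$, and $[\xa]_k=0$
for $k\ne1$. Choose $c=\frac{11}5M_{j_0}^{1/2}$. The registers $\eta,\psi$ are decoupled from the machines on
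$[0,1/j_0]$. There the machine part of $P_0$ vanishes, so $\Th_1=0$. From level $1$ on, we recover the iteration of
Theorem \ref{thm:main} with the index shifted by one.
\end{proof}

\begin{remark}
These theorems do not contradict \cite{MW}, where the iteration is restarted on short intervals. Our coefficients are
time-dependent and flat at $s=0$, the control enters the diffusion, and the time preference is not a scalar discount factor.
The number $j_0$ is very large, and the dimensions have not been optimized. We make no claim about constant
coefficients or scalar discounting.
\end{remark}

\section{An upper bound, and the case with truncation}\label{sec:trunc}

We return to general data. In this section $\cC$ may depend on the data and on $\Th_0$, but not on $k$.
The first result shows that \eqref{growth} is optimal up to the factor $\exp(-\cC\sqrt{\log k})=k^{-o(1)}$.

\begin{proposition}\label{prop:upper}
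Let {\rm(H1)--(H4)} hold and let $\Th_0$ be continuous. Then \eqref{picard} satisfies
$|P_k(t,s)|\le\cC^{k+1}$ for $0\le t\le s\le T$.
\end{proposition}

\begin{proof}
Put $V_k(t)=P_k(t,t)$, and write
\[
\cL_kV=VA_{\Th_k}+A_{\Th_k}^\top V+C_{\Th_k}^\top VC_{\Th_k},\qquad \ell_k=Q(t,t)+\Th_k^\top R(t,t)\Th_k .
\]
Then $-V_k'=\cL_kV_k+\ell_k-Z_k$, where $Z_k(t)$ is the cost matrix of $\Th_k$ at time $t$ for the weights
$\partial_tQ,\partial_tR,G'$. By (H3), $Z_k\ge0$. The standard estimate
$\sup_s\dbE|X(s)|^2\le\cC(|x|^2+\dbE\int_t^T|u|^2ds)$, together with (H2) and (H4), gives $Z_k\le\cC(I+V_k)$.
Since $\Th_{k+1}$ is the minimizing feedback for $V_k$,
\[
-V_k'\ge\cL_{k+1}V_k+\ell_{k+1}-\cC(I+V_k),\qquad -V_{k+1}'\le\cL_{k+1}V_{k+1}+\ell_{k+1}.
\]
By (H2) there is $c>0$, independent of $k$, with $\cL_{k+1}(cI)\le I+\frac12\ell_{k+1}$. So for a large $\cC_1$,
independent of $k$, the function $\bar V=2e^{\cC_1(T-t)}(V_k+cI)$ satisfies
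$-\bar V'\ge\cL_{k+1}\bar V+\ell_{k+1}$ and $\bar V(T)\ge G(T)$. Comparison for linear Lyapunov equations gives
$V_{k+1}\le\bar V$. The claim follows by induction, because $P_k(t,s)\le V_k(s)$ by (H3).
\end{proof}

By \cite[Proposition 3.1 and Theorem 4.2]{MW}, under (H1)--(H4) the ERE has a unique continuous nonnegative
solution. Its feedback $\Th^*$ is continuous, and
\[
\|\Th^*\|_\infty\le\cC^*:=\frac1\delta\big(\|B\|_\infty+\|D\|_\infty\|C\|_\infty\big)
\big(|\widehat G|+T|\widehat Q|\big)e^{\int_0^T(2|A|+|C|^2)ds}.
\]
Let $\pi$ be the nearest-point projection, in the Frobenius norm, onto the convex set $\{|\Th|\le\cC^*\}$.
The usual Volterra argument shows that imposing this bound can replace the restarts.

\begin{proposition}\label{prop:trunc}
Let {\rm(H1)--(H4)} hold and let $\Th_0$ be continuous. The iteration $\Th_{k+1}(s)=\pi(\Gamma[\Th_k](s))$ on $[0,T]$
satisfies $\|\Th_k-\Th^*\|_\infty\le\cC^{k+1}/k!$. The same holds for every uniformly bounded orbit of \eqref{picard}.
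\end{proposition}

\begin{proof}
Subtract the equations \eqref{lyap} for $\Th$ and $\Th^*$, and apply Gronwall's inequality. For $\Th$ in a uniformly
bounded set this gives $|\Gamma[\Th](t)-\Th^*(t)|\le\cC\int_t^T|\Th-\Th^*|ds$. The map $\pi$ is Lipschitz, has bounded
range, and fixes $\Th^*(t)$. Iterating the inequality proves both statements.
\end{proof}

\section*{Appendix}

\emph{\textbf{Proof of Lemma \ref{lem:slot}.}}
Fix $\chi_0,\chi_1\in C_c^\infty(0,1)$ with $\int\chi_0^2=1$ and with $\chi_1=1$ on the support of $\chi_0$.
With $h=s_1-s_0$, put
\[
\chi(s)=h^{-1/2}\chi_0\Big(\frac{s-s_0}h\Big),\qquad
\widetilde\chi(s)=\chi_1\Big(\frac{s-s_0}h\Big),\qquad \tau(s)=\int_s^{s_1}\chi^2,
\]
and define
\[
A=\chi^2\sA,\qquad B=\chi\sB,\qquad C=\chi\,\sC(\tau(\cdot)),\qquad D=\widetilde\chi\sD .
\]
The derivative bounds follow from the chain rule.

Let $\widehat P_k,\widehat\Th_k$ be the solution of \eqref{slot} with initial value $(P_k(s_1;r'))$. We show that
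$\Th_k(s)=\chi(s)\widehat\Th_k(\tau(s))$ and $P_k(s;r')=\widehat P_k(\tau(s);r')$ on $[s_0,s_1]$.
The first identity holds for $k=0$. If it holds for $k$, then
\[
A_{\Th_k}=\chi^2(\sA+\sB\widehat\Th_k),\qquad C_{\Th_k}=\chi(\sC+\sD\widehat\Th_k),\qquad
\Th_k^\top R_{r'}\Th_k=\chi^2\widehat\Th_k^\top R_{r'}\widehat\Th_k .
\]
Since $d\tau/ds=-\chi^2$, the second identity follows from uniqueness in \eqref{lyap}.
Where $\chi\ne0$ we have $\widetilde\chi=1$, and \eqref{Gamma} gives $\Th_{k+1}=\chi\widehat\Th_{k+1}$.
Where $\chi=0$, both $B$ and $C$ vanish, so $\Th_{k+1}=0$. This completes the induction. \qed

\end{document}
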